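# When Does the Linear Support Vector Machine Have a Bahadur Representation? A Unified Theory for Separable and Nonseparable Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

The coefficients of the linear support vector machine are known to have a Bahadur representation when the classes overlap, the dimension is small and the penalty is negligible. We determine when the representation holds without these restrictions. For log-concave classes we prove a finite-sample version that covers every dimension, penalty and degree of separation. The sample size is replaced by the expected number $k$ of support vectors, and the dimension by an effective dimension $D$. Under nondegeneracy conditions the relative error is of order at most $(D/k)^{1/4}$, up to a logarithm, and $D/k\to0$ is necessary as well as sufficient. It is also equivalent to the ratio of training to test hinge loss tending to one. In fixed dimension the criterion is that the number of support vectors diverges, and one studentized statistic is then asymptotically normal whether or not the classes are separable.

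**Keywords:** Asymptotic Normality, Bahadur Representation, Effective Dimension, Log-concavity, Separable Classes

## 1. Introduction

The coefficients of the support vector machine (SVM) of Cortes and Vapnik (1995) are often used to rank variables, so their sampling distribution matters. Koo, Lee, Kim, and Park (2008) derived it from a representation in the style of Bahadur (1966). They assumed a fixed nonseparable distribution and a penalty of order $o(n^{-1/2})$. They pointed out that this is not the setting in which the SVM is most useful, and called for a theory covering separable and nonseparable classes together. Their simulations also show that the normal approximation can fail badly. With 24 variables and 500 observations, a test of nominal level 5% rejected 29% of the time.

Later work lets the dimension grow. Zhang, Wu, Wang, and Li (2016) obtained rates of convergence. Wang, Yang, Chen, and Liu (2019), Rybak, Battey, and Zhou (2025) and Zhou, Xia, and Zhang (2026) obtained Bahadur representations for smoothed versions of the SVM. These results concern a minimizer of the unpenalized population risk with a nondegenerate Hessian, and separable classes have no such minimizer. Hable (2012) treated smooth losses with a penalty that does not vanish. For Gaussian inputs with dimension proportional to the sample size, see Risau-Gusman and Gordon (2001), Huang (2017) and Kammoun and Alouini (2020). To our knowledge, no representation is available for separable classes with a vanishing penalty, and no necessary and sufficient condition is known.

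In this paper we give both, for classes with log-concave densities. These include normal classes at any distance, uniform classes on convex bodies, and log-concave inputs labeled without noise by a hyperplane. The theory depends on the ratio of an effective dimension to the expected number of support vectors. The representation holds when this ratio is small, even if there are more variables than observations. Otherwise the SVM overfits and the representation fails. The same ratio accounts for the error rates observed by Koo et al. (2008).

Several ideas have precedents. In extremal quantile regression the number of exceedances separates normal from Poisson limits (Chernozhukov, 2005), and Chernozhukov and Fernández-Val (2011) suggest dividing it by the dimension as a rule of thumb. Chardon, Lerasle, and Mourtada (2024) determine how signal strength reduces the effective sample size in logistic regression. Effective dimensions and bounds on third derivatives are used for smooth losses by Ostrovskii and Bach (2021), and localization by convexity is as in Pollard (1991).

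Our proofs add three ingredients. The first is a bound on the third derivative of the hinge risk that holds however far into a tail the margin lies. The second is a decoupling of the observations near the margin, which avoids any covering argument. The third is a leave-one-out lower bound on the remainder.

Section 2 states the main results. Section 3 gives examples, and Section 4 returns to the simulations of Koo et al. (2008). The proofs are in Section 5, and Section 6 discusses what remains open.

## 2. Main Results

### 2.1 Preliminaries

Let $(X^i,Y^i)$, $i\le n$, be independent copies of $(X,Y)\in\mathbb R^d\times\{1,-1\}$, with class probabilities $\pi_\pm>0$. Put $Z=Y(1,X^\top)^\top$, and let $Z_i$ be its copies. Write $\beta=(\beta_0,\beta_+^\top)^\top$ and $J=\mathrm{diag}(0,1,\dots,1)$. The training and test hinge losses are
$$L_n(\beta)=\frac1n\sum_i[1-Z_i^\top\beta]_+,\qquad L(\beta)=\mathbb E[1-Z^\top\beta]_+ .$$
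For $\lambda>0$, the SVM $\widehat\beta$ minimizes $l_n(\beta)=L_n(\beta)+\frac\lambda2\|\beta_+\|^2$. If the intercept is not unique, we take the one closest to zero. Let $\beta^*$ minimize $l(\beta)=L(\beta)+\frac\lambda2\|\beta_+\|^2$. We keep the penalty in the target because separable classes do not otherwise determine one.

Let $U=1-Z^\top\beta^*$ and $\psi=1\{U\ge0\}$, and define
$$p=\mathbb E\psi,\qquad k=np,\qquad s_\pm=\mathbb E(U\mid U\ge0,Y=\pm1),\qquad s=\min(s_+,s_-).$$
Thus $k$ is the expected number of observations that are support vectors for $\beta^*$, and $s_\pm$ are their mean slacks. The sample counterpart of $k$ is $N=\#\{i:\widehat U_i>0\}$, where $\widehat U_i=1-Z_i^\top\widehat\beta$.

If the classes have densities and $\beta^*_+\ne0$, the first-order condition is
$$\mathbb E(\psi Z)=\lambda J\beta^*.\tag{1}$$
In particular $p>0$. The intercept coordinate of (1), and its inner product with $\beta^*$, give
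$$\mathbb P(U\ge0,Y=\pm1)=\frac p2,\qquad p=L(\beta^*)+\lambda\|\beta_+^*\|^2,\qquad L(\beta^*)=p\,\frac{s_++s_-}2.\tag{2}$$

Let $H_0$ be the Hessian of $L$ at $\beta^*$. Lemma 1 shows that it exists under our conditions and is the Radon transform of second moments found by Koo et al. (2008). Put
$$H=H_0+\lambda J,\qquad G=\mathbb E(\psi ZZ^\top),\qquad V=\mathrm{Cov}(\psi Z),\qquad \|v\|_H^2=v^\top Hv .$$
The linear term of the representation, and its variance in a direction $a$, are
$$T_n=H^{-1}\Big(\frac1n\sum_i\psi_iZ_i-\lambda J\beta^*\Big),\qquad \sigma_n^2(a)=\frac1n\,a^\top H^{-1}VH^{-1}a .$$
Finally, define
$$D=\frac{\mathrm{tr}(H^{-1}G)}{s},\qquad \kappa=\min\{t\ge1:G\preceq tsH\},\qquad \rho=\frac{\kappa^3D}{k},\qquad \omega=\rho^{1/4}\sqrt{\log(1/\rho)} .$$
We call $D$ the effective dimension. It is at most $\kappa(d+1)$, and the penalty can make it much smaller than $d$.

### 2.2 Asymptotics

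The distribution, the dimension and $\lambda$ may all vary with $n$. Only the number $K>1$ in the following conditions is fixed. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $K$.

**(A1)** The density of $X$ in each class is log-concave.

**(A2)** $\mathbb P(U<0\mid Y=y)\ge1/K$ for $y=\pm1$.

**(A3)** $\max(s_+,s_-)\le Ks$ and $\kappa\le K$.

**Remark 1**

- (A1) allows discontinuous densities and disjoint supports.
- (A2) says that neither class consists almost entirely of support vectors. It implies $\beta^*_+\neq0$ and places no lower bound on $p$.
- (A3) says that the classes contribute comparably to the hinge loss, and that the score is not large relative to the curvature. It does not bound the eigenvalues of $H$ away from zero. It is verified for several families in Section 3, and Theorems 1 and 2 do not use it.

**Theorem 1** *Assume (A1) and (A2), and let $0<\gamma<1$. There are constants $c,C$, depending only on $K$ and $\gamma$, such that the following holds if $\rho\le c$. With probability at least $1-\gamma$,*
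$$\|\widehat\beta-\beta^*-T_n\|_H\le C\omega\,\big(\mathbb E\|T_n\|_H^2\big)^{1/2}.$$
*For each $a\in\mathbb R^{d+1}$, with probability at least $1-\gamma$,*
$$|a^\top(\widehat\beta-\beta^*-T_n)|\le C\sqrt D\,\omega\,\sigma_n(a).$$

**Theorem 2** *Assume (A1) and (A2). If $\rho\to0$ and $D\omega^2\to0$, then for any nonzero vectors $a_n$,*
$$a_n^\top(\widehat\beta-\beta^*)/\sigma_n(a_n)\to N(0,1)$$
*in distribution. Under (A3) and for fixed $d$, it suffices that $k\to\infty$.*

**Remark 2** Suppose that the distribution is fixed, $\lambda\to0$, and $\beta^*$ tends to a limit whose margins meet the interiors of the respective supports. This is the setting of Koo et al. (2008). Then $p,s,\kappa$ and $D$ are of order one, and the relative remainder is $O_{\mathbb P}(n^{-1/4}\sqrt{\log n})$. The exponent $1/4$ is the one found by Kiefer (1967) for sample quantiles.

The next theorem shows that the range of Theorem 1 cannot be enlarged.

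**Theorem 3** *Assume (A1)–(A3), and consider the following statements as $n\to\infty$.*

*(a) $D/k\to0$.*

*(b) $L_n(\widehat\beta)=(1+o_{\mathbb P}(1))L(\widehat\beta)$.*

*(c) $\|\widehat\beta-\beta^*-T_n\|_H=o_{\mathbb P}\big((\mathbb E\|T_n\|_H^2)^{1/2}\big)$.*

*(d) $N/d\to\infty$ in probability.*

*Then (a) and (b) are equivalent, they imply (c), and they are implied by (d). Statement (c) is equivalent to them if $k\to\infty$, and also if $k\ge1$ and $d=o(n\min\pi_\pm)$. Statement (d) is equivalent to them if $D/d$ is bounded away from zero, which is automatic for fixed $d$.*

The restriction $k\ge1$ excludes the case $k\to0$, in which $T_n$ equals a constant with probability tending to one.

Koo et al. (2008) proposed a kernel estimate of the Hessian and left its analysis open. For separable classes the bandwidth must follow the scale of the slacks. Let
$$h=N^{-5/4}\sum_i[\widehat U_i]_+,\qquad \widehat H=\frac1{2nh}\sum_i1\{|\widehat U_i|\le h\}Z_iZ_i^\top+\lambda J,$$
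and let $\widehat V$ be the sample covariance matrix of the vectors $1\{\widehat U_i>0\}Z_i$.

**Theorem 4** *Assume (A1)–(A3), let $d$ be fixed, and suppose that $N\to\infty$ in probability. Then for any nonzero $a_n$,*
$$\frac{\sqrt n\,a_n^\top(\widehat\beta-\beta^*)}{(a_n^\top\widehat H^{-1}\widehat V\widehat H^{-1}a_n)^{1/2}}\to N(0,1)$$
*in distribution.*

This statistic requires no knowledge of the rate of convergence or of whether the classes are separable.

## 3. Illustrative Examples

Call the classes *mirrored* if $\pi_\pm=1/2$ and $YX$ is independent of $Y$.

**Proposition 1** *Let the classes be mirrored and satisfy (A1) and (A2). Suppose that either (i) $\lambda\|\beta_+^*\|^2\le p/2$, or (ii) $\mathbb E(YX_j\mid YX_1)=0$ for all $j\ge2$. Then $s_+=s_-$ and $\kappa\le C$. In case (ii), $\beta^*_j=0$ for $j\ne1$.*

**Proposition 2** *Fix two log-concave classes with bounded supports that are separated by a hyperplane, possibly with zero margin. Let constants depend on this distribution. For small $\lambda$, (A2) holds and $\kappa\le C\max(s_+,s_-)/s$. The conclusion of Theorem 2 holds whenever $n^{-1/8}\le\lambda\to0$. If the supports are at a positive distance, then $k\asymp n\lambda$.*

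Consider such classes with a gap and comparable mean slacks, for instance mirrored ones. Among penalties with $k\ge1$, the representation then holds exactly when $n\lambda\to\infty$. That is, the usual cost parameter $(n\lambda)^{-1}$ must tend to zero.

**Normal classes.** Take equally likely normal classes with a common covariance matrix and Mahalanobis distance $d_\Sigma\ge1$. After a translation they are mirrored. By Section 3 of Koo et al. (2008), as $\lambda\downarrow0$ we have $p\to\Phi(a^*)$, where $\phi(a^*)/\Phi(a^*)=d_\Sigma/2$. Mills' ratio gives $a^*=-d_\Sigma/2+O(1/d_\Sigma)$, so $\Phi(a^*)$ is of the order of the Bayes error $\Phi(-d_\Sigma/2)$. For sufficiently small $\lambda$, Proposition 1(i) applies and $D\asymp d$. The criterion is therefore
$$n\times(\text{Bayes error})\,/\,d\to\infty .$$

**Labels without noise.** Let $X\sim N(0,\mathrm{diag}(1,\sigma_2^2,\dots,\sigma_d^2))$ and $Y=\mathrm{sign}(X_1)$, and let $\lambda\to0$. Proposition 1(ii) applies, and (1) reads $\lambda\beta_1^*=\mathbb E(|X_1|1\{|X_1|\le1/\beta_1^*\})$. Hence $\beta^*_1\asymp\lambda^{-1/3}$, $p\asymp\lambda^{1/3}$ and $s\to1/2$. For $j\ge2$ we have $G_{jj}=p\sigma_j^2$ and $H_{jj}\asymp p\sigma_j^2+\lambda$. Thus
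$$k\asymp n\lambda^{1/3},\qquad D\asymp1+\sum_{j\ge2}\frac{\sigma_j^2}{\sigma_j^2+\lambda^{2/3}} .$$
If all $\sigma_j=1$, the criterion is $\lambda\gg(d/n)^3$. If $\sigma_j=1/j$ and $\lambda=1/n$, the representation holds however large $d$ is.

For fixed $d$ and $\lambda\gg n^{-3}$, the ratios $\widehat\beta_j/\widehat\beta_1$, $j\ge2$, are asymptotically normal with variance of order $\lambda^{1/3}/n$. A fixed cost parameter thus gives the rate $n^{-2/3}$, in agreement with the replica calculation of Risau-Gusman and Gordon (2001).

**Two balls.** Let $d\ge2$ be fixed, and let the classes be equally likely and uniform on the unit balls centered at $\pm(2,0,\dots,0)$. As $\lambda\to0$ we have $p\asymp\lambda$ and $s\asymp\lambda^{2/(d+1)}$. For $j\ge2$, $G_{jj}\asymp ps$ and $H_{jj}\asymp\lambda$. If $n\lambda\to\infty$, then $\widehat\beta_j$ is asymptotically normal with standard deviation of order $\lambda^{1/(d+1)}(n\lambda)^{-1/2}$. Below the threshold, the method of Chernozhukov (2005) gives a limit of a different kind.

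**Proposition 3** *For the two balls, let $n\lambda/2\to m\in(0,\infty)$, where $m$ is not an integer. Put $\zeta=n^{-2/(d+1)}$. Then*
$$\Big(\frac{1-\widehat\beta_1-\widehat\beta_0}\zeta,\ \frac{1-\widehat\beta_1+\widehat\beta_0}\zeta,\ \frac{(\widehat\beta_2,\dots,\widehat\beta_d)}{\sqrt\zeta}\Big)$$
*converges in distribution to the unique minimizer $(a_+,a_-,\varphi)$ of*
$$\sum_{y=\pm}\Big(\sum_{(t,w)\in\Pi_y}[a_y-t-\varphi^\top w]_+-ma_y\Big)+m\|\varphi\|^2 .$$
*Here $\Pi_\pm$ are independent Poisson processes on $\{(t,w)\in\mathbb R\times\mathbb R^{d-1}:t\ge\|w\|^2/2\}$ with intensity $1/(2v_d)$, where $v_d$ is the volume of the unit ball. The hard-margin SVM has the limit with $m=1/2$.*

## 4. Simulation Studies Revisited

Koo et al. (2008, Section 4.2) tested the $d/2$ irrelevant coefficients in a normal model with identity covariance, $d_\Sigma^2=d/2$ and no penalty. In this design the classes separate as $d$ grows. The values of $p=\Phi(a^*)$ for $d=6,12,18,24$ are $0.458$, $0.270$, $0.166$ and $0.105$. In general $k/d\asymp nd^{-3/2}e^{-d/16}$, so the required sample size grows exponentially with $d$.

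For this design and sufficiently small $\lambda$, the condition $k/d\to\infty$ already makes each test asymptotically valid. Indeed, the irrelevant coordinates are exchangeable, and each has $G_{jj}=p$ and $H_{jj}\asymp p/s$, with no off-diagonal entries. By Theorem 1 their squared standardized remainders have sum $o_{\mathbb P}(d)$. By exchangeability each of them is $o_{\mathbb P}(1)$.

Table 1 sorts the published median error rates by $k/d$. No new simulation is involved.

| $d$ | $n$ | $k/d$ | Type I error |
|---|---|---|---|
| 24 | 250 | 1.1 | 0.698 |
| 24 | 500 | 2.2 | 0.293 |
| 18 | 250 | 2.3 | 0.295 |
| 24 | 750 | 3.3 | 0.185 |
| 24 | 1000 | 4.4 | 0.135 |
| 18 | 500 | 4.6 | 0.130 |
| 24 | 1250 | 5.5 | 0.095 |
| 12 | 250 | 5.6 | 0.108 |
| 24 | 1500 | 6.6 | 0.095 |
| 18 | 750 | 6.9 | 0.095 |
| 24 | 1750 | 7.7 | 0.080 |
| 24 | 2000 | 8.7 | 0.075 |
| 18 | 1000 | 9.2 | 0.075 |

Table 1: All settings with $k/d<10$ in Table 2 of Koo et al. (2008). The nominal level is 0.05. In the other 19 settings the median rate is between 0.035 and 0.080.

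The rates lie close to one curve. The ratio $n/d$ does not explain them: the settings $(d,n)=(24,500)$ and $(12,250)$ share that ratio, but have rates $0.293$ and $0.108$.

## 5. Proofs

### 5.1 Technical Lemmas

We use four standard facts. For the first three see Lovász and Vempala (2007, Section 5), and for the fourth see Ledoux and Talagrand (1991, Lemma 6.3 and Theorem 4.12).

**(F1)** Products, marginals, convolutions and tail functions of log-concave densities are log-concave.

**(F2)** A real log-concave variable $\xi$ satisfies $\mathbb E\exp(c|\xi|/\mathbb E|\xi|)\le2$ for an absolute constant $c$.

**(F3)** A log-concave density on $\mathbb R$ or $\mathbb R^2$ with identity covariance is bounded by an absolute constant.

**(F4)** Let $|\cdot|$ be a Euclidean norm with dual norm $|\cdot|_*$. If $z_i$ are independent random vectors and each $g(z,\cdot)$ is 1-Lipschitz and vanishes at zero, then
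$$\mathbb E\sup_{|v|\le\delta}\Big|\sum_i\big(g(z_i,z_i^\top v)-\mathbb Eg(z_i,z_i^\top v)\big)\Big|\le4\delta\Big(\sum_i\mathbb E|z_i|_*^2\Big)^{1/2}.$$

The first lemma concerns a single class. Its constants do not deteriorate as $q\to0$.

**Lemma 1** *Let $P$ have a log-concave density on $\mathbb R^d$. Let $U$ be an affine function with $0<q=P(U\ge0)\le1-1/K$. Put $\nu=P/q$ and $u=U/\mathbb E_P(U\mid U\ge0)$, and for affine $a$ put $\|a\|^2=\int_{u\ge0}a^2d\nu$. There is a constant $A=A(K)$ such that the following hold when $\|a\|\le1$ and $0<\eta\le c$.*

*(a) $\int\exp(-A[-u]_++c|a|)\,d\nu\le C$.*

*(b) The density of $u$ under the measure $a^2\nu$ is bounded by $C$ and is $C$-Lipschitz on $[-c,c]$.*

*(c) The function $\Psi(g)=\int[u-g]_+d\nu$ of an affine $g$ is twice differentiable on $\{\|g\|\le c\}$. Its Hessian is $C$-Lipschitz for the norm $\|\cdot\|$, and $\Psi''(0)[a,a]$ is the density in (b) at zero.*

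*(d) Let $b(a)$ be the least squares slope of $a$ on $u$ under the probability $Q\propto e^{-A[-u]_+}\nu$, and let $a^\circ=a-b(a)u$. Then*
$$\int_{0\le u\le\eta}(a^\circ)^2d\nu\ge c\eta\|a^\circ\|^2,\qquad\Psi''(0)[a,a]\ge c\|a^\circ\|^2 .$$

**Proof.** We first show that $\nu$ has mass on both sides of zero. On $\{u\ge0\}$, $\nu$ is a log-concave probability under which $u$ has mean one. By (F2) and the Paley–Zygmund inequality, $\nu(u\ge1/2)\ge e^{-A_0/2}$ for a constant $A_0$. Log-concavity of the tail function gives
$$\nu(u\ge t)\ge e^{-A_0t}\quad(0\le t\le1/2),\qquad\nu(u\ge-t)\le e^{A_0t}\quad(t\ge0).\tag{3}$$
The function $f(t)=\nu(t\le u\le t+2)$ is log-concave, and $1/2\le f(0)\le1$. If $x=f(-2)/f(0)\le1/2$, then $1/K\le\nu(u<0)\le\sum_{j\ge1}x^j\le2x$. Hence $f(-2)\ge1/(4K)$ in every case. With (3), this gives a constant $c_1\in(0,1)$ such that
$$\nu(-2\le u\le-c_1)\ge c,\qquad\nu(c_1\le u\le2)\ge c.\tag{4}$$

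*Proof of (a).* Take $A=A_0+1$. By (3), the log-concave measure $e^{-A[-u]_+}\nu$ has mass between $1$ and $C$. Chebyshev's inequality on $\{u\ge0\}$ gives $Q(|a|\le2)\ge c$. By (F3), the standard deviation of $a$ under $Q$ is at most $C$. By Chebyshev's inequality again, so is the absolute value of its mean. Now (F2) proves (a). Denote the constant $c$ in (a) by $c_2$.

*Proof of (b) and (c).* Call a positive log-concave function $w$ on $\mathbb R$ *admissible* if $|\log w(x)|\le C+c_2|x|/2$. Let $\|g\|\le c_0$ with $c_0$ small. Let $m_w$ be the density of $u-g$ on $[-4,4]$ under the measure $w(a)\nu$. It is log-concave by (F1).

On $\{u-g\ge-4\}$ we have $[-u]_+\le4+|g|$, and therefore
$$w(a)\le C\exp(-A[-u]_++A|g|+c_2|a|/2).$$
If $2Ac_0\le c_2$, then (a) and the Cauchy–Schwarz inequality give $\int m_w\le C$.

Also by (a), the part of $\{|u|\le2\}$ on which $|g|>c_1/2$ or $|a|>C$ has arbitrarily small measure, when $c_0$ is small and $C$ is large. So by (4), $m_w$ has mass at least $c$ on each of $[-3,-c_1/2]$ and $[c_1/2,3]$. By log-concavity, $m_w\ge c$ on $I=[-c_1/2,c_1/2]$. For $t,t'\in I$ we then have $m_w((t+t')/2)\ge\sqrt{c\,m_w(t)}$, and integrating over $t'$ gives $m_w(t)\le C$. The concave function $\log m_w$ is thus bounded on $I$. Consequently $m_w$ is $C$-Lipschitz on $[-c_1/4,c_1/4]$.

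Next we express $x^2$ and $x^3$ through admissible functions. Let
$$w_0(x)=\exp\{c_2(2x-\sqrt{1+x^2})/6\}.$$
Choose a smooth $\chi$ that vanishes on $(-\infty,-1]$ and satisfies $\chi(x)+\chi(-x)=1$. For $j=2,3$, the function $x^j\chi/w_0$ and its derivatives decay exponentially, whereas $(\log w_0)''=-(c_2/6)(1+x^2)^{-3/2}$. So $w_0$ and $w_0+c\,x^j\chi$ are admissible for small $c$, as are their reflections. Since
$$x^j=x^j\chi(x)+(-1)^j(-x)^j\chi(-x),$$
$x^j$ is a fixed linear combination of four admissible functions. Hence the signed density $m_j$ of $u-g$ under $a^j\nu$ is bounded by $C$ and is $C$-Lipschitz near zero. This proves (b).

If the density of $P$ is a Schwartz function, then $\Psi$ is smooth, with $\Psi''(g)[a,a]=m_2(0)$ and $\Psi'''(g)[a,a,a]=m_3'(0)$. Polarization gives (c). In general, convolve $P$ with $N(0,\sigma^2I)$, which gives a log-concave Schwartz density. As $\sigma\to0$, the quantities $q$, $\mathbb E_P(U\mid U\ge0)$, $\|\cdot\|$ and $\Psi$ converge, and the bounds above hold with $2K$ in place of $K$. The Arzelà–Ascoli theorem, applied to the Hessians and to the densities $m_2$, gives (c).

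*Proof of (d).* Let $S=\{0\le u\le\eta\}$. The case $w=1$, $g=0$ above gives $\nu(S)\ge c\eta$. Let $e$ and $\sigma$ be the mean and standard deviation of $a^\circ$ under $Q$. Then $e^2+\sigma^2\ge c\|a^\circ\|^2$, so the first claim is immediate if $\sigma=0$.

Otherwise put $a'=(a^\circ-e)/\sigma$, which is uncorrelated with $u$ under $Q$. By (4) and (F3), the pair $(u,a')$ has density at most $C$ under $Q$. Thus $\nu(S\cap\{|a^\circ|\le x\sigma\})\le Cx\eta$. Taking $x$ small gives $\int_S(a^\circ)^2d\nu\ge c\eta\sigma^2$. Since $\|a'\|\le C$, part (b) also gives
$$c\eta e^2\le2\int_S(a^\circ)^2d\nu+C\eta\sigma^2 .$$
These two bounds prove the first claim. Dividing by $\eta$ and letting $\eta\to0$ proves the second. ■

We now return to the two classes and introduce local coordinates. Put
$$\nu=\mathbb P/p,\quad u=U/s,\quad\theta=(\beta-\beta^*)/s,\quad\mu=\mathbb E(\psi Z)/p,\quad M=G/p,$$
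$$B_0=sH_0/p,\quad\Lambda=s\lambda J/p,\quad B=B_0+\Lambda,\quad\varepsilon=\sqrt{D/k}.$$
Write $|v|^2=v^\top Bv$, $|z|_*^2=z^\top B^{-1}z$ and $|v|_M^2=v^\top Mv$. Then $|\mu^\top v|\le|v|_M\le\sqrt\kappa\,|v|$. By (1), $l_n(\beta^*+s\theta)/(ps)$ differs by a constant from
$$F(\theta)=\frac1k\sum_i[u_i-Z_i^\top\theta]_++\mu^\top\theta+\frac12\theta^\top\Lambda\theta .$$
Let $\bar F=\mathbb EF$ and $\widehat\theta=(\widehat\beta-\beta^*)/s$. The rescaled linear term and its leave-one-out version are
$$W=\frac{T_n}s=B^{-1}\Big(\frac1k\sum_i\psi_iZ_i-\mu\Big),\qquad W^{(i)}=W-\frac{\psi_iB^{-1}Z_i}k .$$
Note that $W^{(i)}$ is independent of $Z_i$. We write $\tau_i=|Z_i|_*^2/k$. The remainder $R_i(\theta)=[u_i-Z_i^\top\theta]_+-\psi_i(u_i-Z_i^\top\theta)$ satisfies
$$0\le R_i(\theta)\le\big[\,|Z_i^\top\theta|-|u_i|\,\big]_+.\tag{5}$$

**Lemma 2** *Assume (A1) and (A2). Then $B$ is positive definite, $B_0\preceq CM$, $|Z|_*\ge c$ and $D\ge c$. If $|v|_M\le1$, $0<\eta\le c$ and $|\theta|_M\le r\le c$, then*
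$$\int\exp(-A[-u]_++c|Z^\top v|)\,d\nu\le C,\qquad\int\psi|Z|_*^2d\nu=D,\qquad\int\psi|Z|_*^4d\nu\le CD^2,\tag{6}$$
$$\int_{|u|\le\eta}(Z^\top v)^2d\nu\le C\eta,\qquad\int_{|u|\le\eta}|Z|_*^2d\nu\le C\eta D,\tag{7}$$
$$|v^\top(\nabla\bar F(\theta)-B\theta)|\le Cr^2,\tag{8}$$
$$\int_{|u|>\eta}\big[\,|Z^\top\theta|-|u|/2\,\big]_+d\nu\le Cr\,e^{-c\eta/r}.\tag{9}$$

**Proof.** Apply Lemma 1 to each class, and mark the resulting objects with a subscript $y$. By (2), $\nu=(\nu_++\nu_-)/2$ and $|v|_M^2=\frac12\sum_y\|Z^\top v\|_y^2$. Also
$$\int[u-Z^\top\theta]_+d\nu=\frac12\sum_y\frac{s_y}s\,\Psi_y\Big(\frac s{s_y}Z^\top\theta\Big).$$
Since $s\le s_y$, parts (a), (b) and (c) give the first bound in (6), the first bound in (7), the bound $B_0\preceq CM$, and (8). The other statements in (6) and (7) follow by summing over a $B$-orthonormal basis, using Minkowski's inequality for the fourth moment.

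If $v^\top Bv=0$, then $v_+=0$, and Lemma 1(d) gives $v_0=0$. The intercept direction $e_0$ has $|e_0|^2\le C$ and $|Z^\top e_0|=1$. So $|Z|_*\ge c$, and hence $D\ge c$.

Finally, $[x]_+\le(r/c)e^{cx/r}$. On $\{|u|>\eta\}$ the integrand in (9) is therefore at most
$$(r/c)\exp\{c|Z^\top\theta|/r-c|u|/(4r)-c\eta/(4r)\}.$$
When $c/(4r)\ge A$, (9) follows from (6). ■

In particular $\beta^*$ is unique.

**Lemma 3** *Assume (A1) and (A2).*

*(a) $\mathbb E\,n\,l_n(\beta^*)\le k$ and $\mathbb EN\le2k$.*

*(b) $\mathbb E\sup_{|v|\le1}k^{-1}\sum_i\psi_i|Z_i^\top v|\le\sqrt\kappa+4\varepsilon$.*

*(c) For every $w$, $|w|_M^2/(Kk)\le\mathrm{Var}(w^\top BW)\le|w|_M^2/k$. Hence $\varepsilon^2/K\le\mathbb E|W|^2\le\varepsilon^2$. If $k\ge1$, all nonzero linear functionals of $W$ and $W^{(i)}$ have kurtosis at most $C$.*

**Proof.** The optimality conditions give $\alpha_i\in[0,1]$ with $\sum\alpha_iZ_i=n\lambda J\widehat\beta$, where $\alpha_i=1$ if $\widehat U_i>0$ and $\alpha_i=0$ if $\widehat U_i<0$. Taking the inner product with $\widehat\beta$,
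$$N\le\sum_i\alpha_i=nL_n(\widehat\beta)+n\lambda\|\widehat\beta_+\|^2\le2n\,l_n(\beta^*).$$
By (2), $l(\beta^*)\le p$, which proves (a). Part (b) is (F4) applied to $\psi_iZ_i$.

For (c), let $|w|_M=1$. The variable $\psi Z^\top w$ has variance between $p(1-p)\ge p/K$ and $p$. Its fourth moment is at most $Cp$ by (6). So a sum of $n$ or $n-1$ independent copies has kurtosis at most $3+C/k$. ■

### 5.2 Proof of Theorems 1 and 2

We expand $F$ around a version of $W$ that omits the observations near the margin. This center is close to $W$, and it can be held fixed while those observations are treated as random.

Constants may now depend on $\gamma$. We choose $C_1,C_2,C_3\ge1$ in that order, and put
$$r=3C_1\sqrt\kappa\,\varepsilon=3C_1\sqrt\rho/\kappa,\qquad\eta=C_2\omega^2,\qquad\delta_0=\varepsilon\omega,\qquad\delta=C_3\delta_0 .$$
Until $C_3$ is chosen, no constant $C$ depends on it. Take $\rho\le e^{-3}$ so small that $\delta\le\varepsilon$ and Lemma 2 applies to $r$ and $\eta$.

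We have $\eta/r=C_2\kappa\log(1/\rho)/(3C_1)$, and $\rho^{2\kappa}\le\rho/\kappa^3=\varepsilon^2$. So for large $C_2$,
$$re^{-c\eta/r}\le r\varepsilon^2\le C\delta_0^2.\tag{10}$$
Fix $w$ with $|w|_M=1$, and let $\mathcal V=\{v:|v|\le\delta\}\cup\{\pm\delta w\}$.

*Step 1: the center.* Define
$$W_0=\frac1kB^{-1}\sum_i\big(1\{u_i>\eta\}Z_i-\mathbb E\,1\{u>\eta\}Z\big),\qquad W_0^{(i)}=W_0-\frac{1\{u_i>\eta\}B^{-1}Z_i}k .$$
By (7) and $D\ge c$,
$$\mathbb E|W-W_0|^2+\mathbb E\big(w^\top B(W-W_0)\big)^2\le C\eta\varepsilon^2\le C\delta_0^2.\tag{11}$$
Let $\Omega$ be the event that $|W_0|\le C_1\varepsilon$ and $\max_i\psi_i|Z_i|_*/k\le C_1\varepsilon$. Both $|W_0|^2$ and $\sum_i\psi_i|Z_i|_*^2/k^2$ have mean at most $\varepsilon^2$. So $\mathbb P(\Omega^c)\le2/C_1^2\le\gamma/4$ for large $C_1$. On $\Omega$, the points $W_0+v$ and $W_0^{(i)}+v$ have $M$-norm at most $r$ for every $v\in\mathcal V$.

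*Step 2: the decomposition.* Let $\xi_i=1\{|u_i|\le\eta\}$, and define
$$\Gamma(\theta)=\frac1k\sum_i\big(\xi_i[u_i-Z_i^\top\theta]_+-\mathbb E\,\xi[u-Z^\top\theta]_+\big),\qquad R(\theta)=\frac1k\sum_i(1-\xi_i)R_i(\theta).$$
Let $\bar R(\theta)=\mathbb ER(\theta)$ for nonrandom $\theta$. Up to a term free of $\theta$,
$$F(\theta)=\bar F(\theta)-W_0^\top B\theta+\Gamma(\theta)+R(\theta)-\bar R(\theta).\tag{12}$$
On $\Omega$, (8) gives for all $v\in\mathcal V$
$$\big|\bar F(W_0+v)-\bar F(W_0)-W_0^\top Bv-\tfrac12|v|^2\big|\le Cr^2\sqrt\kappa\,\delta\le C\sqrt\rho\,\varepsilon\delta\le C\delta_0\delta.\tag{13}$$
By (5), (9) and (10), we also have $0\le\bar R(W_0+v)\le C\delta_0^2$ there.

*Step 3: observations near the margin.* Condition on all the $\xi_i$ and on the observations with $\xi_i=0$. This fixes $W_0$. The remaining $n'=\sum\xi_i$ observations are independent, with the law of $Z$ given $\xi=1$.

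The conditionally centered part of $\Gamma(W_0+v)-\Gamma(W_0)$ is controlled by (F4). For $|v|\le\delta$, the conditional mean is at most
$$k^{-1}|n'-\mathbb En'|\;\delta\;\mathbb E(|Z|_*^2\mid\xi=1)^{1/2}$$
in absolute value. Since $\mathrm{Var}(n')\le\mathbb En'$, taking expectations and using (7) gives
$$\mathbb E\sup_{|v|\le\delta}|\Gamma(W_0+v)-\Gamma(W_0)|\le5\delta\Big(\frac1k\int\xi|Z|_*^2d\nu\Big)^{1/2}\le C\delta_0\delta.\tag{14}$$
For $v=\pm\delta w$, the same argument with $|Z^\top w|$ in place of $|Z|_*$ gives the bound $C\delta\sqrt{\eta/k}\le C\delta_0\delta$.

*Step 4: the other observations.* Since $R\ge0$, we need upper bounds on $R(W_0+v)$ only at $v=0$ and $v=\pm\delta w$. For $|u_i|>\eta$, (5) gives
$$R_i(W_0+v)\le\big[\,|Z_i^\top(W_0^{(i)}+v)|-|u_i|/2\,\big]_++\psi_i[\tau_i-\eta/2]_+ .$$
The vector $W_0^{(i)}$ is independent of $Z_i$. So (9) applies to the first term on the event $|W_0^{(i)}+v|_M\le r$, which contains $\Omega$. The second term is at most $\psi_i\tau_i^2/(2\eta)$. By (6) and (10),
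$$\mathbb E\,1_\Omega R(W_0+v)\le C\delta_0^2+C\varepsilon^4/\eta\le C\delta_0^2.\tag{15}$$

*Step 5: localization.* Put $\mathcal E(v)=F(W_0+v)-F(W_0)-\frac12|v|^2$. By (12)–(15) and Markov's inequality, with probability at least $1-\gamma/2$,
$$\inf_{|v|\le\delta}\mathcal E(v)\ge-C\delta_0\delta,\qquad\mathcal E(\pm\delta w)\le C\delta_0\delta.\tag{16}$$
Choose $C_3>2C$. Then $F(W_0+v)>F(W_0)$ whenever $|v|=\delta$. By convexity, $\widehat v=\widehat\theta-W_0$ satisfies $|\widehat v|<\delta$. With (11) and Lemma 3(c), this proves the first assertion of Theorem 1.

*Step 6: a fixed direction.* The function $F(\theta)-\frac12\theta^\top\Lambda\theta$ is convex and $\widehat\theta$ minimizes $F$. Hence, for $v=\pm\delta w$,
$$F(W_0+v)\ge F(W_0+\widehat v)+\tfrac12(v-\widehat v)^\top(B-B_0)(v-\widehat v).$$
Expanding both sides, and using (16), $B_0\preceq CM$ and $B_0\preceq B$,
$$v^\top B\widehat v\ge|\widehat v|^2+\mathcal E(\widehat v)-\mathcal E(v)-\tfrac12(v-\widehat v)^\top B_0(v-\widehat v)\ge-C\delta^2 .$$
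The two signs give $|w^\top B\widehat v|\le C\delta$. By (11), $|w^\top B(\widehat\theta-W)|\le C\varepsilon\omega$ with probability at least $1-\gamma$. The standard deviation of $w^\top BW$ is at least $(Kk)^{-1/2}$. Taking $w$ proportional to $B^{-1}a$ proves the second assertion.

For Theorem 2, note that $\rho\to0$ forces $k\to\infty$, since $D\ge c$. By (6) and Lemma 3(c), the Lyapunov ratio of $w^\top BW$ is at most $C/\sqrt k$. The standardized linear term is therefore asymptotically normal, and the remainder is negligible by Theorem 1. ■

### 5.3 Proof of Theorem 3

By the definition of $F$,
$$\frac{L(\widehat\beta)-L_n(\widehat\beta)}{ps}=\bar F(\widehat\theta)-F(\widehat\theta),\qquad\frac{L_n(\widehat\beta)}{ps}=F(\widehat\theta)-\mu^\top\widehat\theta-\tfrac12\widehat\theta^\top\Lambda\widehat\theta,\tag{17}$$
$$F(\theta)-F(0)=-W^\top B\theta+\tfrac12\theta^\top\Lambda\theta+\frac1k\sum_iR_i(\theta).\tag{18}$$
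Under (A3), we have $1\le\bar F(0)\le K$ and $\mathrm{Var}\,F(0)\le C/k$.

*(a) implies (b), (c) and, if $D\ge cd$, (d).* Theorem 1 gives (c) and $|\widehat\theta|=o_{\mathbb P}(1)$. Also $k\to\infty$. By (18), $F(0)-|W||\widehat\theta|\le F(\widehat\theta)\le F(0)$. Hence both $F(\widehat\theta)$ and $\bar F(\widehat\theta)$ equal $\bar F(0)+o_{\mathbb P}(1)$, and (17) gives (b). Further,
$$N\ge\#\{i:u_i>\eta\}-\eta^{-1}\sum_i\psi_i|Z_i^\top\widehat\theta| .$$
For a small fixed $\eta$, (7) and Lemma 3(b) give $N\ge k/2$ with probability tending to one. This implies (d) if $D\ge cd$.

*(d) implies (a).* Lemma 3(a) gives $k/d\to\infty$, and $D\le K(d+1)$.

For the two remaining implications, suppose that (a) fails. Pass to a subsequence on which $\varepsilon$ is bounded below and $k$ is either bounded or divergent. Constants may now depend on these bounds.

*Statement (b) fails.* We claim that
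$$\mathbb P\big(\min F\le\bar F(0)-c\big)\ge c\tag{19}$$
for large $n$. If $k$ is bounded, then all $\psi_i$ vanish with probability $(1-p)^n\ge c$. On that event $F(0)=0$, which gives (19).

Suppose that $k\to\infty$. Lemma 3(c) and Minkowski's inequality give $\mathbb E|W|^4\le C\varepsilon^4$. By the Paley–Zygmund and Markov inequalities, the event
$$\Omega'=\{c\varepsilon\le|W|\le C\varepsilon,\ \max_i|W^{(i)}|\le C\varepsilon\}$$
has probability at least $c$. Take $\theta=tW/\varepsilon^2$ and $\theta_i=tW^{(i)}/\varepsilon^2$ with $t>0$ small. On $\Omega'$ we have $|\theta_i|_M\le Ct$, and the first two terms on the right of (18) sum to at most $-ct+Ct^2$. By (5),
$$R_i(\theta)\le\big[\,|Z_i^\top\theta_i|-|u_i|/2\,\big]_++\psi_i\big[\,t|Z_i|_*^2/D-u_i/2\,\big]_+ .$$
Use (7) on $\{|u_i|\le\sqrt t\}$. On the complement, use (9) and (6) as in Step 4. This gives
$$\mathbb E\,1_{\Omega'}\frac1k\sum_iR_i(\theta)\le Ct^{3/2}.$$
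For a small fixed $t$, Markov's inequality and $F(0)=\bar F(0)+o_{\mathbb P}(1)$ now give (19).

By (8), $\bar F(\theta)-\bar F(0)\ge|\theta|^2/4$ for $|\theta|\le c$. By convexity it grows at least linearly beyond that radius. On the event in (19), the first quantity in (17) is therefore at least $c(1+|\widehat\theta|)$, while the second is at most $C(1+|\widehat\theta|)$. So (b) fails.

*Statement (c) fails.* Assume one of the two side conditions, so that $k\ge1$ for large $n$. Suppose, for a contradiction, that $\Delta=W-\widehat\theta$ satisfies $|\Delta|=o_{\mathbb P}(\varepsilon)$. The idea is that an observation with $\psi_i=1$ moves its own fitted value under $W$ by $\tau_i$, whereas under the SVM it cannot move that value beyond the margin.

Let $\widehat\theta^{(i)}$ minimize $F$ with its $i$th summand deleted, using the same rule for ties. Then $\Delta^{(i)}=W^{(i)}-\widehat\theta^{(i)}$ is independent of $Z_i$. If $\widehat U_i<0$, the two convex objectives agree near $\widehat\theta$, and so $\widehat\theta^{(i)}=\widehat\theta$. This is the classical leave-one-out property of the SVM (Vapnik, 1998). Thus, when $\psi_i=1$,
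$$Z_i^\top\Delta\ge\tau_i+Z_i^\top W^{(i)}-u_i\quad\text{if }\widehat U_i\ge0,\qquad Z_i^\top\Delta=\tau_i+Z_i^\top\Delta^{(i)}\quad\text{if }\widehat U_i<0 .$$
We have $\mathbb EW^{(i)}=-B^{-1}\mu/n$. Let $E_i$ be the event $Z_i^\top(W^{(i)}-\mathbb EW^{(i)})\ge0$, and put
$$S=\frac1k\sum_i\psi_i1_{E_i}[\tau_i-u_i]_+ .$$
The two cases above give
$$S\le\frac1k\sum_i\psi_i\Big(|Z_i^\top\Delta|+\frac{|Z_i^\top B^{-1}\mu|}n+1\{\widehat U_i<0\}|Z_i^\top\Delta^{(i)}|\Big).\tag{20}$$
The first term contributes $o_{\mathbb P}(\varepsilon^2)$ by Lemma 3(b). The second has mean at most $\kappa/n$.

For the third term, write $|Z_i^\top\Delta^{(i)}|=g_i|\Delta^{(i)}|$. By independence, $\mathbb E\psi_ig_i^2\le\kappa p$, so $k^{-1}\sum\psi_ig_i=O_{\mathbb P}(1)$. There are two cases.

- Suppose $k\to\infty$. When $\widehat U_i<0$ we have $|\Delta^{(i)}|\le|\Delta|+|Z_i|_*/k$. The third term is thus $o_{\mathbb P}(\varepsilon)+O_{\mathbb P}(\sqrt D/k)=o_{\mathbb P}(\varepsilon)$.
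- Suppose $k$ is bounded, so that $d=o(n\min\pi_\pm)$. If $\widehat\beta_+=0$, then $n\,l_n(\beta^*)$ is at least twice the smaller class size. By Lemma 3(a) this has probability $o(1)$. If $\widehat\beta_+\ne0$, then by general position at most $d+1$ observations lie on the two margins. By exchangeability,
$$\mathbb P(\psi_1=1\text{ or }\widehat U_1\ge0)\le(3k+d+1)/n+o(1)\to0.$$
Outside this event $\Delta^{(1)}=\Delta$, so $|\Delta^{(1)}|=o_{\mathbb P}(\varepsilon)$. Since $\Delta^{(i)}$ is independent of $\psi_i$ and $k$ is bounded, a union bound gives $\max_i\psi_i|\Delta^{(i)}|=o_{\mathbb P}(\varepsilon)$. The third term is again $o_{\mathbb P}(\varepsilon)$.

Hence $S=o_{\mathbb P}(\varepsilon^2)$. Since $S\le k^{-1}\sum\psi_i\tau_i$, (6) gives $\mathbb ES^2\le C\varepsilon^4$. It follows that $\mathbb ES=o(\varepsilon^2)$.

We now bound $\mathbb ES$ from below. A centered variable with bounded kurtosis is nonnegative with probability at least $c$. So Lemma 3(c) gives $\mathbb P(E_i\mid Z_i)\ge c$.

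The subspace $\{v:b_+(Z^\top v)=b_-(Z^\top v)=0\}$ has codimension at most two. A $B$-orthonormal basis $(v_j)$ of it therefore has $\sum_j|v_j|_M^2\ge D-2\kappa$. Apply Lemma 1(d) to each $Z^\top v_j$, and also to the constant function, recalling that $|Z|_*\ge c$. Since $s_y\le Ks$, we obtain
$$\int_{0\le u\le\eta}|Z|_*^2d\nu\ge c\eta\max(D-2\kappa,1)\ge c\eta D .$$
Consequently
$$\mathbb ES\ge c\int_{0\le u\le\eta}\big(|Z|_*^2/k-\eta\big)d\nu\ge c\eta\varepsilon^2-C\eta^2 .$$
For a small fixed $\eta$ this is at least $c\varepsilon^2$, a contradiction. ■

### 5.4 Proof of Theorem 4

Constants may depend on $d$. Lemma 3(a) gives $k\to\infty$, and Theorem 1 gives $|\widehat\theta|_M=O_{\mathbb P}(k^{-1/2})$. Put $z_i=M^{-1/2}Z_i$ and $\widehat u_i=\widehat U_i/s$. By Hölder's inequality, the first bound in (6) holds with $\|z\|$ in place of $|Z^\top v|$. Hence the set
$$\{\|z\|>k^{1/10},\ u\ge-1-k^{-2/5}\|z\|\}$$
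has $\nu$-measure $o(1/k)$. With probability tending to one it contains no observation, and $|\widehat\theta|_M\le k^{-2/5}$. In that case
$$|\widehat u_i-u_i|\le k^{-3/10}\quad\text{whenever }\max(u_i,\widehat u_i)\ge-1.\tag{21}$$

By (21), (6), (7) and Chebyshev's inequality, $N/k\to1$ and $k^{-1}\sum[\widehat u_i]_+-\bar F(0)\to0$ in probability. In the same way $M^{-1/2}(\widehat V-V)M^{-1/2}/p\to0$ in probability. In particular $h/s=(1+o_{\mathbb P}(1))\eta$, where $\eta=\bar F(0)k^{-1/4}$.

For fixed $t>0$, consider
$$\frac1{2kt\eta}\sum_i1\{|u_i|\le t\eta\}z_iz_i^\top .$$
By Lemma 1(b) and (c), its mean is $M^{-1/2}B_0M^{-1/2}+O(\eta)$. By (6), its entries have variance $O(1/(k\eta^2))=o(1)$. Since $k^{-3/10}=o(\eta)$, (21) places the sum defining $\widehat H$ between two such sums, with $t$ just below and just above one, in the positive semidefinite order. Therefore $\widehat B=s\widehat H/p$ satisfies $M^{-1/2}(\widehat B-B)M^{-1/2}\to0$ in probability.

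As $M\preceq KB$, it follows that
$$|\widehat B^{-1}a_n-B^{-1}a_n|_M=|\widehat B^{-1}(B-\widehat B)B^{-1}a_n|_M=o_{\mathbb P}(|B^{-1}a_n|_M).$$
Also $M/K\preceq V/p\preceq M$. So the ratio of the estimated variance to $\sigma_n^2(a_n)$ tends to one in probability, and Theorem 2 completes the proof. ■

### 5.5 Proof of Propositions 1–3

**Proof of Proposition 1.** The function $l$ is even in $\beta_0$, so $\beta_0^*=0$ and $s_+=s_-$. By (2), $\lambda\|\beta^*_+\|^2=p(1-s)$. The slope $b=b_y(Z^\top v)$ is the same for both classes. Lemma 1(d) gives
$$\int\psi(Z^\top v-bu)^2d\nu\le C|v|^2 .$$
Since $\int\psi u^2d\nu\le C$, it suffices to show that $|b|\le C|v|$.

In case (i), $s\ge1/2$. As $\int\psi u\,d\nu=1$, the last display gives $|b|\le|\mu^\top v|+C|v|$. By (1),
$$(\mu^\top v)^2\le\frac{\lambda\|\beta_+^*\|^2}p\cdot\frac{\lambda\|v_+\|^2}p=\frac{1-s}s\,v^\top\Lambda v\le|v|^2 .$$

In case (ii), Jensen's inequality given $YX_1$ shows that $\beta_j^*=0$ for $j\ge2$. The measure $Q$ reweights each class by a function of $YX_1$, so these coordinates have slope zero. Thus $b=-sv_1/\beta_1^*$, and $b^2\le\frac s{1-s}v^\top\Lambda v$. This is at most $|v|^2$ if $s\le1/2$. Otherwise case (i) applies. ■

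**Proof of Proposition 2.** Scaling a separating hyperplane shows that $\min l\to0$ as $\lambda\to0$, and that $\min l\le C\lambda$ if there is a gap. Constant classifiers have hinge loss at least $2\min\pi_\pm$, so $\beta^*_+\neq0$ for small $\lambda$. By (2), $p\le2\min l\to0$, which gives (A2).

Write $t=\|\beta_+^*\|$. Both margins meet the bounded supports, so $t\ge c$, and $|U|\le Ct$ on the supports. Hence $p\ge\lambda t^2\ge c\lambda$, and $k\asymp n\lambda$ when there is a gap.

Let $a$ be affine. Apply Jensen's inequality to Lemma 1(a) under the law of class $y$. By equivalence of norms on affine functions,
$$\|\nabla a\|\le C\,\mathbb E(|a|\mid Y=y)\le C\|a\|_y\,t/s_y.\tag{22}$$
We use this twice.

First let $v$ define a separating hyperplane, with $\|v_+\|=1$, so that $Z^\top v\ge0$. By (F2) and (22), $\mu^\top v\ge c(s_++s_-)/t$. By (1), $\mu^\top v\le\lambda t/p$. By (2), $\lambda t^2/p=1-(s_++s_-)/2$. Together these give $\lambda t^2\ge cp$.

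Next let $v$ be arbitrary, and take $a=Z^\top v-b_yU/s_y$ with $b_y=b_y(Z^\top v)$. Then (22) gives $|b_y|\le s_y\|v_+\|/t+C\|a\|_y$. Lemma 1(d) gives $p\|a\|_y^2\le Cs_yv^\top H_0v$. Since $s_y\le2$,
$$p\|Z^\top v\|_y^2\le Cp(\|a\|_y^2+b_y^2)\le Cs_y\,v^\top Hv .$$
This is the bound on $\kappa$.

Finally, the density of $U$ in each class is at most $C/t\le C$. By Markov's inequality, $p\le4\,\mathbb P(0\le U\le2s_y,Y=y)\le Cs_y$. So $\kappa$ and $D$ are at most $C/p$, and $D^2\rho\le C/(np^7)\le Cn^{-1/8}$. As $\rho\ge c/n$, Theorem 2 applies. ■

**Proof of Proposition 3.** Write $YX=(1+\zeta t,\sqrt\zeta\,w)$. The support becomes $\{\|w\|^2\le2t-\zeta t^2\}$, and the points of the two classes converge jointly to $\Pi_\pm$.

Set $\beta_1+y\beta_0=1-\zeta a_y$ and $(\beta_2,\dots,\beta_d)=\sqrt\zeta\,\varphi$. In class $y$,
$$1-Z^\top\beta=\zeta(a_y-\beta_1t-\varphi^\top w),\qquad\|\beta_+\|^2=1+\zeta(\|\varphi\|^2-a_+-a_-)+O(\zeta^2).$$
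For fixed $(a_+,a_-,\varphi)$, only points in a bounded set have positive loss. So the convex functions $(n\,l_n-n\lambda/2)/\zeta$ converge in finite-dimensional distributions to the stated function.

For fixed $\varphi$, the $y$th bracket is minimized only when $a_y$ is the $\lceil m\rceil$th smallest value of $t+\varphi^\top w$ over $\Pi_y$. Its minimum is convex in $\varphi$, and is bounded below by a random multiple of $-(1+\|\varphi\|)$. Adding $m\|\varphi\|^2$ therefore gives a unique minimizer. Minimizers of convex processes converge in distribution whenever the finite-dimensional distributions converge and the limit is finite with an almost surely unique minimizer (Davis, Knight, and Liu, 1992). This proves the first claim.

When both classes are present in the sample, the hard-margin solution has $\|\beta_+\|\le1$. Its Lagrange multipliers sum to $\|\beta_+\|^2/2\le1/2$ in each class. It therefore minimizes $l_n$ for $\lambda=1/n$, which is the case $m=1/2$. ■

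## 6. Discussion

For log-concave classes, separability does not decide whether classical inference applies to the linear SVM. What decides it is whether the support vectors greatly outnumber the effective dimension. Overlapping classes can fail this test at large sample sizes, as in Section 4. Separable classes can pass it, with rates other than $\sqrt n$ and with more variables than observations. Two checks use observable quantities: the ratio $N/d$, and the comparison of training with test hinge loss.

Some questions are not settled here. The condition $D/k\to0$ is sharp for the representation of the whole coefficient vector. Normality of every linear functional is proved under the stronger condition $D^3\ll k$, up to logarithms, which we do not claim to be optimal. Our target is the penalized population solution, and its distance from the maximal margin hyperplane is a separate deterministic problem. The converse uses (A3), and without that condition we have only sufficiency. Finally, log-concavity enters the main theorems essentially only through Lemma 1, so the natural way to extend them is to prove that lemma for wider families of distributions.

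## References

R. R. Bahadur. A note on quantiles in large samples. *Annals of Mathematical Statistics*, 37:577–580, 1966.

H. Chardon, M. Lerasle, and J. Mourtada. Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137, 2024.

V. Chernozhukov. Extremal quantile regression. *The Annals of Statistics*, 33:806–839, 2005.

V. Chernozhukov and I. Fernández-Val. Inference for extremal conditional quantile models, with an application to market and birthweight risks. *Review of Economic Studies*, 78:559–589, 2011.

C. Cortes and V. Vapnik. Support-vector networks. *Machine Learning*, 20:273–297, 1995.

R. A. Davis, K. Knight, and J. Liu. M-estimation for autoregressions with infinite variance. *Stochastic Processes and their Applications*, 40:145–180, 1992.

R. Hable. Asymptotic normality of support vector machine variants and other regularized kernel methods. *Journal of Multivariate Analysis*, 106:92–117, 2012.

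H. Huang. Asymptotic behavior of support vector machine for spiked population model. *Journal of Machine Learning Research*, 18:1–21, 2017.

A. Kammoun and M.-S. Alouini. On the precise error analysis of support vector machines. arXiv:2003.12972, 2020.

J. Kiefer. On Bahadur's representation of sample quantiles. *Annals of Mathematical Statistics*, 38:1323–1342, 1967.

J.-Y. Koo, Y. Lee, Y. Kim, and C. Park. A Bahadur representation of the linear support vector machine. *Journal of Machine Learning Research*, 9:1343–1368, 2008.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms*, 30:307–358, 2007.

D. M. Ostrovskii and F. Bach. Finite-sample analysis of M-estimators using self-concordance. *Electronic Journal of Statistics*, 15:326–391, 2021.

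D. Pollard. Asymptotics for least absolute deviation regression estimators. *Econometric Theory*, 7:186–199, 1991.

S. Risau-Gusman and M. B. Gordon. Statistical mechanics of soft margin classifiers. arXiv:cond-mat/0102319, 2001.

J. Rybak, H. Battey, and W.-X. Zhou. On inference for the support vector machine. *Journal of Machine Learning Research*, 26(85):1–54, 2025.

V. Vapnik. *Statistical Learning Theory*. Wiley, 1998.

X. Wang, Z. Yang, X. Chen, and W. Liu. Distributed inference for linear support vector machine. *Journal of Machine Learning Research*, 20:1–41, 2019.

X. Zhang, Y. Wu, L. Wang, and R. Li. Variable selection for support vector machines in moderately high dimensions. *Journal of the Royal Statistical Society, Series B*, 78:53–76, 2016.

S. Zhou, J. Xia, and J. Zhang. Statistical inference for smoothed support vector machines in high dimensions: From offline to online data. arXiv:2605.15911, 2026.
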